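\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\title{The ergodic theorem for $U$-statistics by counting in boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Dehling, Giraudo and Voln\'y on the $L^1$ convergence of $U$-statistics of stationary ergodic data in $\R^d$. The summands are assumed uniformly integrable, and either the kernel is almost everywhere continuous for the product of the marginal laws, or the pairs of observations have uniformly bounded densities. Both cases, and the almost sure theorem for bounded almost everywhere continuous kernels, follow from one inequality for open sets, which needs no symmetry. We also give a bounded kernel whose $U$-statistic along an irrational rotation is centered and does not converge in probability.
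\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)_{i\geq1}$ be a stationary ergodic sequence with marginal law $F$. This note is about the ergodic theorem for $U$-statistics, that is, the convergence
\begin{equation}\label{eq:goal}
 \frac1{\binom n2}\sum_{1\leq i<j\leq n}h(X_i,X_j)\longrightarrow\iint h(x,y)\,dF(x)\,dF(y).
\end{equation}
For independent data and an integrable symmetric kernel, \eqref{eq:goal} holds almost surely by Hoeffding's strong law \cite{Hoe}. Aaronson et al.\ \cite{ABDGHW} showed that it can fail for ergodic data, and that it holds almost surely if $h$ is bounded and $F\times F$-almost everywhere continuous. Borovkova, Burton and Dehling \cite{BBD} obtained convergence in probability for unbounded kernels.

The main theorem of Dehling, Giraudo and Voln\'y \cite[Theorem~3.1]{DGV} gives \eqref{eq:goal} in $L^1$ for data in $\R^d$, when the summands are uniformly integrable and one of two conditions holds. The first is that $h$ is symmetric and almost everywhere continuous. This case is deduced there from \cite[Theorem~1]{BBD}. The second is that $h$ is $F\times F$-integrable and that the one- and two-dimensional marginals have uniformly bounded densities. Here products of indicators are treated first, by a weighted ergodic theorem obtained through summation by parts. The kernel is then cut off in space and in value, and approximated by linear combinations of such products, with errors estimated both under the joint laws and under $F\times F$. Giraudo \cite{Gir} extended both cases, in particular to non-ergodic data, and removed the symmetry from the first. His proofs use weak convergence of products of empirical measures, the weighted ergodic theorem and the same approximation scheme.

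We replace these arguments by a single count. Attach to $X_i$ its time $i/n$. The constraint $i<j$ then becomes an open condition on the points $(i/n,j/n,X_i,X_j)$. An open set is a countable disjoint union of boxes, and the number of points in a box is a \emph{product} of two ordinary ergodic sums. Fatou's lemma therefore gives the lower bound in \eqref{eq:goal} for the indicator of any open set (Lemma~\ref{lem:open}). The two cases of the theorem are two ways to compare a set with an open set: take its interior, or enlarge it slightly. Upper bounds follow by passing to complements.

Apart from basic measure theory, we use only Birkhoff's theorem for indicator functions. No weighted ergodic theorem, theorem on weak convergence of products, cut-off in space or approximation by product kernels is needed. Since we never estimate an approximation error under $F\times F$ by means of a density, the bound on the density of $F$ also drops out.

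Several ingredients are borrowed. Encoding the order by an extra coordinate is a known device for independent data, where that coordinate is a uniform random variable; see \cite[Section~3]{JanG}. For a finite alphabet, the fact that equidistribution on intervals determines the counts of ordered tuples is in \cite[Theorem~1]{HKP}. Deducing an upper bound from a lower bound for a complementary kernel appears in the proof of \cite[Theorem~3.1]{JanR}. The passage from open sets to almost everywhere continuous functions is the usual portmanteau argument \cite{Bil}, which we write out, and the final truncation is standard and is used in the same form in \cite{Gir}.

Section~\ref{sec:as} contains the count and the almost sure theorem, and Section~\ref{sec:L1} the $L^1$ theorem. Section~\ref{sec:ex}, which is independent of the others, gives one example that proves both non-convergence propositions of \cite{DGV}.

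\section{Open sets and the almost sure ergodic theorem}\label{sec:as}

Let $(X_i)_{i\geq 1}$ be stationary and ergodic, with values in a separable metric space $S$ and marginal law $F$. Consider the probability measures
\[
 \mu_n=\frac1{\binom n2}\sum_{1\leq i<j\leq n}\delta_{(X_i,X_j)},\qquad \mu=F\times F
\]
on $S\times S$. Writing $\nu(h)$ for $\int h\,d\nu$, we can state \eqref{eq:goal} as $\mu_n(h)\to\mu(h)$. Kernels are Borel measurable and need not be symmetric.

\begin{Lemma}\label{lem:open}
Almost surely, $\liminf_n\mu_n(G)\geq\mu(G)$ for all open sets $G\subset S\times S$.
\end{Lemma}

\begin{proof}
Let $\mathcal A$ be the countable algebra generated by a countable base of $S$. By Birkhoff's theorem, almost surely $\sum_{i\leq n}\mathbf 1_A(X_i)=nF(A)+o(n)$ for all $A\in\mathcal A$. Fix such an outcome. For $I=(a,b]\subset(0,1]$, the difference of these sums at times $\lfloor bn\rfloor$ and $\lfloor an\rfloor$ is
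\[
 N_n(I,A):=\#\{i: i/n\in I,\ X_i\in A\}=n|I|F(A)+o(n).
\]
A \emph{box} is a set $I\times J\times A\times B$, where $I,J$ are such intervals with rational endpoints and $A,B\in\mathcal A$. The set
\[
 \widetilde G=\{(s,t):0<s<t\leq1\}\times G
\]
is open in $(0,1]^2\times S^2$, so it is a countable union of boxes. Since boxes form a semiring, it is a countable union of disjoint boxes $I_r\times J_r\times A_r\times B_r$. Counting the points $(i/n,j/n,X_i,X_j)$ of $\widetilde G$ box by box, we get
\[
 \binom n2\mu_n(G)=\sum_r N_n(I_r,A_r)\,N_n(J_r,B_r).
\]
Divide by $n^2$ and apply Fatou's lemma:
\[
 \frac12\liminf_n\mu_n(G)\geq\sum_r|I_r|\,|J_r|\,F(A_r)F(B_r)
 =\int_{\widetilde G}ds\,dt\,d\mu=\frac12\mu(G).\qedhere
\]
\end{proof}

The almost sure theorem of \cite{ABDGHW}, in the form given in \cite[Theorem~2.1]{DGV} but without symmetry, follows at once.

\begin{Theorem}\label{thm:as}
If $h\colon S\times S\to\R$ is bounded and $\mu$-almost everywhere continuous, then $\mu_n(h)\to\mu(h)$ almost surely.
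\end{Theorem}

\begin{proof}
As $-h$ satisfies the same assumptions, it suffices to show that $\liminf_n\mu_n(h)\geq\mu(h)$. After adding a constant, we may assume $h\geq0$. The interior of $\{h>u\}$ contains all continuity points of $h$ in that set, so it has measure $\mu(h>u)$. By Fatou's lemma and Lemma~\ref{lem:open}, almost surely
\[
 \liminf_n\mu_n(h)\geq\int_0^\infty\liminf_n\mu_n(h>u)\,du\geq\int_0^\infty\mu(h>u)\,du=\mu(h).\qedhere
\]
\end{proof}

\section{Convergence in $L^1$}\label{sec:L1}

We now take $S=\R^d$ and denote by $\lambda$ the Lebesgue measure on $\R^d\times\R^d$. The next statement contains \cite[Theorem~3.1]{DGV}. That theorem assumes in addition that $h$ is symmetric in case (A.1), and that $F$ has a bounded density and $h$ is $\mu$-integrable in case (A.2).

\begin{Theorem}\label{thm:L1}
Let $(X_i)_{i\geq1}$ be a stationary ergodic sequence in $\R^d$ with marginal law $F$, and let $h\colon\R^d\times\R^d\to\R$ be a Borel function for which $\{h(X_1,X_j):j\geq2\}$ is uniformly integrable. Suppose that one of the following holds:
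\begin{enumerate}[label=\textup{(A.\arabic*)}]
\item $h$ is $F\times F$-almost everywhere continuous;
\item there is a constant $M$ such that, for every $j\geq2$, the pair $(X_1,X_j)$ has a density with respect to $\lambda$ that is bounded by $M$.
\end{enumerate}
Then $h$ is $F\times F$-integrable and
\[
 \lim_{n\to\infty}\E\Bigg|\frac1{\binom n2}\sum_{1\leq i<j\leq n}h(X_i,X_j)-\iint h(x,y)\,dF(x)\,dF(y)\Bigg|=0.
\]
\end{Theorem}

\begin{proof}
By stationarity, every Borel function $g\geq0$ satisfies
\begin{equation}\label{eq:mean}
 \E\mu_n(g)\leq\sup_{j\geq2}\E g(X_1,X_j).
\end{equation}

\emph{Bounded kernels.} Under (A.1), apply Theorem~\ref{thm:as} and dominated convergence. Under (A.2), let $D$ be a Borel set and $\eps>0$. By outer regularity there is an open set $G\supset D$ with $\lambda(G\setminus D)\leq\eps$. Then
\[
 \E\big(\mu(D)-\mu_n(D)\big)^+\leq\E\big(\mu(G)-\mu_n(G)\big)^++\E\mu_n(G\setminus D).
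\]
The first term on the right tends to $0$ by Lemma~\ref{lem:open} and dominated convergence, and the second is at most $M\eps$ by \eqref{eq:mean}. So the left side tends to $0$. Applying this also to the complement of $D$, we get $\E|\mu_n(D)-\mu(D)|\to0$. The result follows for simple functions, and hence for their uniform limits, which are all the bounded Borel functions.

\emph{General kernels.} Put $h_R=\max(-R,\min(h,R))$. The functions $h_R$ and $|h_R|$ are continuous wherever $h$ is, so under either assumption the bounded case applies to them. By \eqref{eq:mean},
\[
 \mu(|h_R|)=\lim_n\E\mu_n(|h_R|)\leq\sup_{j\geq2}\E|h(X_1,X_j)|<\infty,
\]
and $\mu(|h|)<\infty$ by monotone convergence. Using the bounded case and \eqref{eq:mean} again,
\[
 \limsup_n\E|\mu_n(h)-\mu(h)|\leq\sup_{j\geq2}\E\big|(h-h_R)(X_1,X_j)\big|+\mu(|h-h_R|).
\]
As $R\to\infty$, the first term tends to $0$ by uniform integrability and the second by dominated convergence.
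\end{proof}

\begin{Remark}
The proofs apply to $U$-statistics of any order $m$. In Lemma~\ref{lem:open}, replace the triangle by the simplex $\{0<t_1<\dots<t_m\leq1\}$, whose volume is $1/m!=\lim_n n^{-m}\binom nm$. The count in a box is then a product of $m$ factors $N_n$. The other steps are unchanged, provided that $\mu$ is the $m$-fold product of $F$ and that the assumptions on pairs are imposed on all increasing $m$-tuples. In particular, for ergodic data, the empirical measure of increasing $m$-tuples converges weakly almost surely. For pairs, this convergence is raised as a question in the discussion after \cite[Theorem~1.3]{Gir}.
\end{Remark}

\section{An example of failure of convergence}\label{sec:ex}

Propositions~4.1 and~4.2 of \cite{DGV} show that a $U$-statistic with a bounded symmetric kernel need not converge in probability, and that a centered $U$-statistic with a symmetric kernel and integrable summands need not converge in probability. The second example there uses an unbounded kernel and a martingale central limit theorem. The following proposition implies both statements. As in \cite{DGV}, the kernel reads the lag $j-i$ from the pair $(X_i,X_j)$ and changes along rapidly growing blocks of lags. Being bounded, it does not reproduce the Gaussian limit law of that second example.

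\begin{Proposition}
There are a real stationary ergodic sequence $(X_i)_{i\geq1}$ and a symmetric Borel function $h\colon\R^2\to[-1,1]$ such that $\E h(X_i,X_j)=0$ for all $i<j$ and $\mu_n(h)$ does not converge in probability.
\end{Proposition}

\begin{proof}
Let $\alpha$ be irrational, let $\xi$ be uniform on $[0,1)$, and put $X_i=\xi+i\alpha\bmod1$. This sequence is stationary and ergodic. Choose positive integers $q_2<q_3<\cdots$ with $\operatorname{dist}(q_\ell\alpha,\Z)\leq1/(\ell\cdot\ell!)$, and let $c_\ell(x)=\cos(2\pi q_\ell x)$. For $\ell\geq2$, define
\[
 h(x,y)=\frac{c_\ell(x)+c_\ell(y)}2
 \quad\text{if }y-x\in k\alpha+\Z\text{ for an integer $k$ with }(\ell-1)!\leq|k|<\ell!,
\]
and let $h=0$ at all remaining points. Since $\alpha$ is irrational, $k$ is unique, so $h$ is well defined, symmetric and Borel. For the pair $(X_i,X_j)$ we have $k=j-i$, whence $\E h(X_i,X_j)=0$.

Take $n=\ell!$. Then $|c_\ell(X_i)-c_\ell(\xi)|\leq2\pi/\ell$ for all $i\leq n$. Among the pairs $i<j\leq n$, at most $n^2/\ell$ satisfy $j-i<(\ell-1)!$, which is a proportion of at most $4/\ell$. For all the others, $h(X_i,X_j)=(c_\ell(X_i)+c_\ell(X_j))/2$. Therefore
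\[
 |\mu_{\ell!}(h)-c_\ell(\xi)|\leq\frac{2\pi+8}{\ell}.
\]
The variables $c_\ell(\xi)$ are orthogonal with second moment $1/2$, so $(\mu_n(h))_{n\geq2}$ is not Cauchy in $L^2$. As it is bounded by $1$, it cannot converge in probability.
\end{proof}

\end{document}
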